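# ERROR ESTIMATES AND LOWER BOUNDS FOR RISK-AVERSE CONTROL OF FRACTIONAL DIFFUSION WITH ARBITRARILY DISTRIBUTED EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for spectral fractional diffusion on a convex polytope, with constant control bounds $\mathsf a\le0\le\mathsf b$. The exponent $s$ has an arbitrary law on $(0,1)$, and the cost is measured by an arbitrary real-valued convex risk measure $\mathcal R$. For targets bounded in $H_0^1$, we prove an $H_0^1$ bound for the optimal control and an $O(h)$ error estimate on quasi-uniform meshes, with constants independent of the law and of $\mathcal R$. The scheme combines piecewise constant controls with $O(|\log h|^2)$ shifted elliptic problems that serve all exponents at once. For coherent $\mathcal R$ and targets bounded in $\mathbb H^r$, $0<r\le1$, the error is $O(h+h^r\mathcal R(h^{2s}))$. If $\mathsf a<0<\mathsf b$, this is the exact worst-case order over such targets, which may depend on $s$. The upper bound extends to $r=0$, with $h$ replaced by $h^\kappa$ for any $\kappa<1$ when $\mathcal R$ is nonlinear.

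**Key words.** optimal control, convex risk measures, fractional diffusion, random exponent, regularity, finite elements, lower bounds

**AMS subject classifications.** 35R11, 49J20, 49M25, 65N15, 65N30

## 1. Introduction

Fractional powers of elliptic operators are used, for instance, in geophysical electromagnetics [19], where the exponent is rarely known. Antil, Kouri, and Pfefferer [1] therefore treat the exponent $s\in\Xi:=(0,1)$ in

$$\mathcal L^su=z\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1.1}$$

as a random variable with law $P$, and they choose a deterministic control by minimizing a risk measure $\mathcal R$ of the cost. Their error analysis concerns the problem

$$\min_{z\in\mathsf Z_{\rm ad}}J(z):=\mathcal R(F(z))+\frac\mu2\|z\|^2_{L^2(\Omega)},\qquad F(z)(s):=\frac12\|\mathcal L^{-s}z-u_d(s)\|^2_{L^2(\Omega)}. \tag{1.2}$$

Here $\mu>0$ and $\mathsf Z_{\rm ad}=\{z\in L^2(\Omega):\mathsf a\le z\le\mathsf b\}$, with real numbers $\mathsf a<\mathsf b$.

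The main estimate [1, Thm. 6.5] is restricted to the expectation $\mathcal R=\mathbb E$. It gives no rate in general, because the regularity of the optimal control $\bar z$ is left open. For uniformly distributed $s$, [1, Rem. 6.4] suggests only logarithmic regularity, even for smooth targets. A rate is given in [1, Cor. 6.7] when $P$ is supported in $[\varepsilon,1-\varepsilon]$, the target has $H^1$ regularity, and $\mathsf a\le0\le\mathsf b$. That rate is first order up to a logarithm and a quadrature error, and its constant depends on $\varepsilon$.

For a fixed exponent, first-order estimates are due to Antil and Otárola [2], up to a logarithm, and to Dohr, Kahle, Rogovs, and Swierczynski [7]. They build on the extension method [17] and on the method of Bonito and Pasciak [3], respectively. Their regularity proofs use a bootstrap whose length is unbounded as $s\to0$. For other PDEs with random inputs, see [15] for risk-neutral finite element estimates and [5, 16] for the convergence of approximations of risk-averse problems. We know of no earlier rate for (1.2) that allows a nonlinear $\mathcal R$ or exponents accumulating at zero.

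Our results hold on convex polytopes with quasi-uniform meshes, for targets bounded in $\mathbb H^r(\Omega)$, $0\le r\le1$. In the following summary $\mathsf a\le0\le\mathsf b$. Other bounds add a term $O(h^{1/2})$ to the error.

*Regularity of the control.* The optimal control is bounded in $\mathbb H^r(\Omega)$, uniformly in $P$ and $\mathcal R$ (Theorem 3.2). Small exponents thus cause no loss of regularity relative to the target in this range.

*Error estimates for convex risk measures.* For $r>0$ and every real-valued convex risk measure, Theorem 5.1 gives

$$\|\bar z-\bar Z\|_{L^2(\Omega)}\le C\big(h+h^r\rho(h)\big),\qquad \rho(h):=\mathcal R\big(F(\bar z)+h^{2s}\big)-\mathcal R\big(F(\bar z)\big)\in[0,1], \tag{1.3}$$

with $C$ independent of $P$ and $\mathcal R$. No differentiability of $\mathcal R$ is needed, so the conditional value-at-risk is included. For $r=0$, we prove (1.3) when $\mathcal R$ is linear. For $r=0$ and nonlinear $\mathcal R$, we prove it only with $h^\kappa$, $\kappa<1$, in place of the first term.

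*Lower bounds.* If $\mathcal R$ is coherent, then $\rho(h)\le\mathcal R(h^{2s})$. If also $\mathsf a<0<\mathsf b$, the worst-case error over $s$-dependent targets is at least of order $h+h^r\mathcal R(h^{2s})$. The second term persists for every linear control space of comparable dimension (Theorem 6.1).

*Discretization of the exponent.* The extension scheme of [1] cannot converge uniformly in $P$ (Remark 5.4). We use rational approximation instead, with $O(|\log h|^2)$ elliptic solves for all exponents together. For $\mathcal R=\mathbb E$ and a deterministic target, $O(|\log h|)$ Gauss points preserve (1.3).

Sections 2 and 3 treat the continuous problem. Section 4 analyzes the discrete state equation, and section 5 proves the error estimates. Section 6 contains the lower bounds and examples.

## 2. The uncertain fractional equation

Throughout, $\Omega\subset\mathbb R^N$ is a bounded convex polytope and $\mathcal Lw=-\operatorname{div}(A\nabla w)+cw$, with zero Dirichlet conditions. The matrix $A$ is Lipschitz, symmetric, and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$.

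Let $(\lambda_k,\varphi_k)$ be the orthonormal eigenpairs of $\mathcal L$, and let $v_k=(v,\varphi_k)$. The norm of $\mathbb H^r(\Omega)$ is given by $\|v\|_r^2=\sum_k\lambda_k^rv_k^2$. In particular, $\mathbb H^1(\Omega)=H^1_0(\Omega)$ carries the energy inner product $(\cdot,\cdot)_1$. We set $S(s)=\mathcal L^{-s}$, so that $\|S(s)\|\le\Lambda:=\max\{1,\lambda_1^{-1}\}$. Balakrishnan's formula reads

$$\lambda^{-s}=\nu_s\int_0^\infty\frac{t^{-s}}{t+\lambda}\,dt,\qquad \nu_s:=\frac{\sin\pi s}{\pi}\le\min\{s,1-s\}. \tag{2.1}$$

We assume that $u_d:\Xi\to L^2(\Omega)$ is Borel measurable and that

$$\sup_{s\in\Xi}\|u_d(s)\|_r\le B\quad\text{for some }r\in[0,1]\text{ and }B>0. \tag{2.2}$$

The constants hidden in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on $\Omega,\mathcal L,\mu,\mathsf a,\mathsf b,r,B$, on the mesh regularity, and on the parameters $\kappa,C_0,C_1$ introduced below. Unless stated otherwise, they do not depend on $s$, $h$, $P$, or $\mathcal R$.

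We measure regularity by the quadratic $K$-functional

$$\omega(t,v)^2:=\min_{w\in H^1_0(\Omega)}\big(\|v-w\|^2+t^2\|w\|_1^2\big)=\sum_k\frac{t^2\lambda_k}{1+t^2\lambda_k}v_k^2,\qquad t>0. \tag{2.3}$$

For each $t$, $\omega(t,\cdot)$ is a Hilbert norm that is finite on all of $L^2(\Omega)$. A seminorm bounded by $C\|v\|$ on $L^2(\Omega)$ and by $Ct\|v\|_1$ on $H_0^1(\Omega)$ is bounded by $\sqrt2\,C\omega(t,v)$.

**Lemma 2.1.** *If $\Phi:\mathbb R\to\mathbb R$ is $1$-Lipschitz and $\Phi(0)=0$, then $\omega(t,\Phi(v))\le\omega(t,v)$ for all $t>0$. Moreover, uniformly for $0<t\le1$ and $s\in\Xi$,*

$$t\|v\|\lesssim\omega(t,v)\le t^r\|v\|_r,\qquad \omega(t,1)\lesssim t^{1/2}, \tag{2.4}$$

$$\omega(t,S(s)v)\lesssim\omega(t,v),\qquad \omega(t,S(s)v)\lesssim(t+t^{r+2s})\|v\|_r. \tag{2.5}$$

*Proof.* For $w\in H_0^1(\Omega)$, we have $\Phi(w)\in H^1_0(\Omega)$, $\|\Phi(w)\|_1\le\|w\|_1$, and $\|\Phi(v)-\Phi(w)\|\le\|v-w\|$. This proves the first claim. To bound $\omega(t,1)$, take $w=\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/t\}$.

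The other bounds follow from the series in (2.3) and the inequality $x/(1+x)\le x^\gamma$ for $0\le\gamma\le1$. For the last one, choose $\gamma=\min\{1,r+2s\}$ and use $\lambda_k^{\gamma-2s}\le\Lambda^2\lambda_k^r$. ∎

## 3. The optimal control problem

### 3.1. Risk measures

Let $\mathcal X$ be the space of bounded Borel functions on $\Xi$, with the supremum norm. A *convex risk measure* is a convex, monotone functional $\mathcal R:\mathcal X\to\mathbb R$ with $\mathcal R(X+t)=\mathcal R(X)+t$ for $t\in\mathbb R$. It is *coherent* if it is also positively homogeneous. Every real-valued convex risk measure on $L^p(\Xi,P)$, $1\le p\le\infty$, induces such a functional. The law $P$ enters only through $\mathcal R$.

These axioms make $\mathcal R$ $1$-Lipschitz, so its subdifferentials are nonempty. Each $m\in\partial\mathcal R(X)$ is a positive linear functional with $m[1]=1$. For a bounded Borel map $v:\Xi\to L^2(\Omega)$, we define $m[v]\in L^2(\Omega)$ by $(m[v],w)=m[(v,w)]$. By duality,

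$$\omega(t,m[v])\le m[\omega(t,v)]. \tag{3.1}$$

Let $\rho$ be as in (1.3), where $h^{2s}$ denotes the function $s\mapsto h^{2s}$ and $0<h\le1$. For $m\in\partial\mathcal R(F(\bar z))$ and $\alpha\ge0$,

$$m[h^{2s}]\le\rho(h),\qquad \mathcal R(F(\bar z)+\alpha h^{2s})\le\mathcal R(F(\bar z))+\alpha\rho(h)+\alpha^2. \tag{3.2}$$

The first inequality is the subgradient inequality. The second follows from convexity if $\alpha\le1$, and from the Lipschitz property if $\alpha>1$.

### 3.2. Optimality conditions and regularity

The following conditions are standard; compare [13] and [1, Thm. 3.2].

**Proposition 3.1.** *Problem (1.2) has a unique solution. A control $\bar z\in\mathsf Z_{\rm ad}$ is optimal if and only if some $m\in\partial\mathcal R(F(\bar z))$ satisfies*

$$(m[p]+\mu\bar z,z-\bar z)\ge0\quad\forall z\in\mathsf Z_{\rm ad},\qquad p(s):=S(s)\big(S(s)\bar z-u_d(s)\big). \tag{3.3}$$

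*Proof.* The functional $J$ is continuous and strongly convex, which gives existence and uniqueness. Define the continuous convex function $G(e)=\mathcal R(F(\bar z)+(p,e))+\mu(\bar z,e)$. For $0<t\le1$,

$$J(\bar z+te)-J(\bar z)=G(te)-G(0)+O(t^2)\le t\,(G(e)-G(0))+O(t^2).$$

If $\bar z$ is optimal, then $0$ minimizes $G$ over $\mathsf Z_{\rm ad}-\bar z$. The sum and chain rules for continuous convex functions [8, Chap. I] give (3.3). The converse follows from $J(z)\ge J(\bar z)+(m[p]+\mu\bar z,z-\bar z)$. ∎

Let $z_0$ be the point of $[\mathsf a,\mathsf b]$ nearest to zero. We replace the bootstrap by a contraction estimate in the norm (2.3). The argument is in the spirit of Brezis and Stampacchia [4] and of Tartar's nonlinear interpolation [18].

**Theorem 3.2** (regularity of the control). *Let $\mathcal R$ be a convex risk measure, and assume (2.2). Then, for $0<h\le1$,*

$$\omega(h,\bar z)\lesssim h+h^r\rho(h)+|z_0|h^{1/2}. \tag{3.4}$$

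*If $\mathsf a\le0\le\mathsf b$, then $\bar z\in\mathbb H^r(\Omega)$ and $\|\bar z\|_r\le\Lambda B/\mu$.*

*Proof.* Write $m[p]=K\bar z-g$, where $g=m[Su_d]$ and $K\varphi_k=m[\lambda_k^{-2s}]\varphi_k$. Let $\gamma=(\mu+\Lambda^2)^{-1}$, and let $\Phi$ be the projection of $\mathbb R$ onto $[\mathsf a,\mathsf b]$. Then (3.3) is equivalent to

$$\bar z=\Phi\big((I-\gamma(\mu I+K))\bar z+\gamma g\big).$$

The operator $I-\gamma(\mu I+K)$ is diagonal in the basis $(\varphi_k)$, with eigenvalues in $[0,1-\gamma\mu]$. The function $\Phi-z_0$ is $1$-Lipschitz and vanishes at zero. Lemma 2.1 and (2.3) therefore give

$$\omega(t,\bar z)\le|z_0|\,\omega(t,1)+(1-\gamma\mu)\,\omega(t,\bar z)+\gamma\,\omega(t,g).$$

All terms are finite, so

$$\mu\,\omega(t,\bar z)\le\omega(t,g)+\gamma^{-1}|z_0|\,\omega(t,1)\qquad\forall t>0. \tag{3.5}$$

By (3.1), (2.5), and (3.2), we have $\omega(h,g)\lesssim h+h^r\rho(h)$. Together with (2.4), this proves (3.4).

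If $z_0=0$, then (3.5) implies $\mu\|\bar z\|_r\le\|g\|_r$. For $r=0$, let $t\to\infty$. For $r=1$, divide by $t$ and let $t\to0$. For $0<r<1$, use that $\int_0^\infty t^{-2r-1}\omega(t,v)^2dt$ is a fixed multiple of $\|v\|_r^2$. Finally, $\|g\|_r\le\Lambda B$ by duality. ∎

## 4. The discrete state equation

Let $\mathscr T_h$ be conforming, shape-regular, quasi-uniform simplicial meshes of size $h\le1/2$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, with $L^2$-projection $\Pi_h$ and Ritz projection $R_h$. Define $\mathcal L_h$ on $V_h$ by $(\mathcal L_hv,w)=(v,w)_1$. Its spectrum lies in $[\lambda_1,\lambda_+]$ with $\lambda_+\lesssim h^{-2}$. By $H^2$ regularity on convex domains [12] and the usual finite element estimates [9],

$$\|w-R_hw\|_1\lesssim h\|\mathcal Lw\|,\qquad \|w-R_hw\|\lesssim h\|w-R_hw\|_1 \tag{4.1}$$

for $w$ in the domain of $\mathcal L$.

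### 4.1. A solver for all exponents

We allow any discrete solution operator of the form

$$S_h(s)=q_s(\mathcal L_h)\Pi_h,\qquad 0\le q_s(\lambda)\le\lambda^{-s}\le q_s(\lambda)+C_0h^2\quad\text{on }[\lambda_1,\lambda_+], \tag{4.2}$$

where $q_s(\lambda)$ is Borel in $s$ and $C_0$ is independent of $s$ and $h$. One example is $q_s(\lambda)=\lambda^{-s}$. A cheaper one comes from rational interpolation with poles independent of $s$. This construction is known (see Danczul, Hofreither, and Schöberl [6]), and we prove the version we need.

**Lemma 4.1.** *There are $n\lesssim|\log h|^2$ shifts $t_j>0$, independent of $s$, and continuous weights $w_j(s)$ such that $q_s(\lambda)=\sum_{j=1}^nw_j(s)/(t_j+\lambda)$ satisfies (4.2) with $C_0=2\Lambda$.*

*Proof.* Let $\ell=\lceil2\log_3(1/h)\rceil$ and $t_j=\lambda_12^{(j-1)/\ell}$. Let $n$ be the first index with $t_n\ge2\lambda_+$, and set

$$\Theta(\lambda)=\prod_{j=1}^n\frac{\lambda-t_j}{\lambda+t_j}.$$

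Then $|\Theta|\le1$ on $(0,\infty)$. For $\lambda\in[\lambda_1,\lambda_+]$, at least $\ell$ shifts lie in $[\lambda,2\lambda]$, so $|\Theta(\lambda)|\le3^{-\ell}\le h^2$.

The polynomial $\prod_j(\lambda+t_j)-\Theta(t)\prod_j(\lambda-t_j)$ vanishes at $\lambda=-t$. Hence

$$\tilde q_s(\lambda):=\nu_s\int_0^\infty t^{-s}\,\frac{1-\Theta(\lambda)\Theta(t)}{t+\lambda}\,dt$$

is a linear combination of the functions $1/(t_j+\lambda)$. Its coefficients solve the invertible Cauchy system $\tilde q_s(t_j)=t_j^{-s}$. By (2.1), $|\lambda^{-s}-\tilde q_s(\lambda)|\le h^2\lambda^{-s}$ on $[\lambda_1,\lambda_+]$. Take $q_s=\tilde q_s/(1+h^2)$. ∎

Thus, in exact arithmetic, the $n$ functions $(t_j+\mathcal L_h)^{-1}\Pi_hZ$ determine the discrete state for every $s$.

### 4.2. Error estimates uniform in the exponent

Set $D(s)=S(s)-S_h(s)$. As in [3], we integrate resolvent errors. What we need in addition is uniformity in $s$ and the bilinear bound (4.5), in which both arguments contribute a small factor.

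**Lemma 4.2.** *Assume (4.2). For $s\in\Xi$, $v\in L^2(\Omega)$, and $u\in\mathbb H^r(\Omega)$, we have $0\le S_h(s)\le S(s)$ and*

$$\|S_h(s)v\|_s\lesssim\|v\|,\qquad \|D(s)v\|_s^2\le(D(s)v,v)\lesssim\omega(h,v)^2, \tag{4.3}$$

$$\|D(s)u\|\lesssim(h+h^{r+2s})\|u\|_r, \tag{4.4}$$

$$|(D(s)v,u)|\lesssim(h^\kappa+h^{r+2s})\,\omega(h,v)\,\|u\|_r. \tag{4.5}$$

*In (4.5), $\kappa=1$ if $r>0$, and $\kappa\in(0,1)$ is arbitrary if $r=0$.*

*Proof. Step 1: resolvent errors.* For $t>0$, let $E(t)=(t+\mathcal L)^{-1}-(t+\mathcal L_h)^{-1}\Pi_h$ and $w=(t+\mathcal L)^{-1}v$. The operator $E(t)$ is self-adjoint, and Galerkin orthogonality gives

$$(E(t)v,v)=\min_{w_h\in V_h}\big(\|w-w_h\|_1^2+t\|w-w_h\|^2\big).$$

In particular, $0\le E(t)\le t^{-1}I$. Put $n_t(v)=\|\mathcal L(t+\mathcal L)^{-1}v\|\le\|v\|$. Choosing $w_h=R_hw$ and using (4.1), we obtain

$$(E(t)v,v)\lesssim h^2n_t(v)^2\qquad\text{for }t\le h^{-2}. \tag{4.6}$$

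For all $t>0$ and $v\in H^1_0(\Omega)$, the same choice gives

$$(E(t)v,v)\lesssim h^2\big(\|\mathcal Lw\|^2+t\|w\|_1^2\big)=h^2\sum_k\frac{\lambda_k}{t+\lambda_k}v_k^2\le\frac{h^2}{t}\|v\|_1^2.$$

The observation after (2.3) now yields

$$(E(t)v,v)\lesssim t^{-1}\omega(h,v)^2\qquad\forall v\in L^2(\Omega). \tag{4.7}$$

Termwise integration also shows that

$$\int_0^{h^{-2}}n_t(v)^2dt=\sum_k\frac{\lambda_k}{1+h^2\lambda_k}v_k^2=h^{-2}\omega(h,v)^2. \tag{4.8}$$

*Step 2: integration in $t$.* By (2.1) and (4.2),

$$D(s)=\nu_s\int_0^\infty t^{-s}E(t)\,dt+D'(s),\qquad 0\le D'(s)\le C_0h^2I. \tag{4.9}$$

Hence $0\le S_h(s)\le S(s)$. We split the integral at $1$ and $h^{-2}$ and apply the Cauchy–Schwarz inequality to the form $(E(t)\cdot,\cdot)$. We use (4.6) on the first two intervals and (4.7) on the third. Since

$$\nu_s\int_0^1t^{-s}dt\le1,\qquad \nu_s\int_{h^{-2}}^\infty t^{-s-1}dt\le h^{2s},$$

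we obtain from (4.8) and $h\|v\|\lesssim\omega(h,v)$ that, for all $u,v\in L^2(\Omega)$,

$$|(D(s)v,u)|\lesssim\omega(h,v)\Big(h\|u\|+hI_s(u)^{1/2}+h^{2s}\omega(h,u)\Big), \tag{4.10}$$

where $I_s(u)=\int_1^{h^{-2}}t^{-2s}n_t(u)^2dt$.

*Step 3: proof of (4.3).* By (4.8), $I_s(v)\le h^{-2}\omega(h,v)^2$. Thus (4.10) with $u=v$ gives $(D(s)v,v)\lesssim\omega(h,v)^2$. If $0\le G\le S(s)$, then $|(Gv,w)|\le(Gv,v)^{1/2}\|w\|_{-s}$, and so $\|Gv\|_s^2\le(Gv,v)$. Apply this to $G=D(s)$ and to $G=S_h(s)$.

*Step 4: proof of (4.5) and (4.4).* Let $r>0$. On $[1,h^{-2}]$, we have $t^{-2s}\le t^{r-1}(1+h^{-2(1-r-2s)})$. Moreover,

$$\int_0^\infty t^{r-1}n_t(u)^2dt=\|u\|_r^2\int_0^\infty\frac{x^{r-1}}{(1+x)^2}\,dx\lesssim\|u\|_r^2.$$

Hence $hI_s(u)^{1/2}\lesssim(h+h^{r+2s})\|u\|_r$. Now (4.10) and (2.4) give (4.5). Estimate (4.4) follows because $\omega(h,v)\le\|v\|$.

Let $r=0$, and set $s'=\min\{s,\kappa/2\}$. Then

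$$h^2I_s(u)\le h^2\|u\|^2\int_1^{h^{-2}}t^{-2s'}dt\le\frac{h^{4s'}}{1-\kappa}\|u\|^2,$$

which gives (4.5). Finally, Step 1 shows that $\|E(t)\|\lesssim\min\{h^2,t^{-1}\}$. Inserting this into (4.9) yields

$$\|D(s)\|\lesssim\Big(\frac{\nu_s}{1-s}+\frac{\nu_s}{s}\Big)h^{2s}+h^2\lesssim h^{2s},$$

which proves (4.4). ∎

## 5. Discrete problem and error estimates

As in [1], the discrete controls belong to $\mathbb Z_{\rm ad}=\mathsf Z_{\rm ad}\cap\mathbb P_0(\mathscr T_h)$, where $\mathbb P_0(\mathscr T_h)$ denotes the piecewise constants. We minimize over $\mathbb Z_{\rm ad}$ the functional

$$J_h(Z)=\mathcal R(F_h(Z))+\frac\mu2\|Z\|^2,\qquad F_h(Z)(s)=\frac12\|S_h(s)Z-u_d(s)\|^2.$$

The $L^2$-projection $\Pi^0$ onto $\mathbb P_0(\mathscr T_h)$ maps $\mathsf Z_{\rm ad}$ into $\mathbb Z_{\rm ad}$. By Poincaré's inequality,

$$\|v-\Pi^0v\|\lesssim\omega(h,v). \tag{5.1}$$

### 5.1. The main estimate

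We allow inexact minimizers, so that quadrature can be included afterwards.

**Theorem 5.1.** *Let $\Omega$, $\mathcal L$, and $\mathscr T_h$ be as in sections 2 and 4. Let $\mathcal R$ be a convex risk measure, and assume (2.2) and (4.2). Set $\kappa=1$ if $r>0$ or if $\mathcal R$ is linear. Otherwise fix any $\kappa\in(0,1)$. Let $\bar z$ solve (1.2), and let $\bar Z\in\mathbb Z_{\rm ad}$ satisfy $J_h(\bar Z)\le\min_{\mathbb Z_{\rm ad}}J_h+\vartheta$ with $\vartheta\ge0$. Then*

$$\|\bar z-\bar Z\|+\sup_{s\in\Xi}\|S(s)\bar z-S_h(s)\bar Z\|_s\le C\big(\mathcal E_h+\vartheta^{1/2}\big), \tag{5.2}$$

*where*

$$\mathcal E_h:=h^\kappa+h^r\rho(h)+|z_0|h^{1/2}$$

*and $C$ is independent of $h$, $\vartheta$, $P$, and $\mathcal R$.*

*Remark 5.2* (rate of convergence). Let $\mathsf a\le0\le\mathsf b$ and $\vartheta\lesssim h^2$. Since $\rho\le1$, the error is $O(h^r)$ for $0<r\le1$, uniformly over all laws and all convex risk measures. If $\mathcal R$ is coherent, subadditivity gives $\rho(h)\le\mathcal R(h^{2s})$.

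*Proof of Theorem 5.1.* We have no control over the subgradients of $\mathcal R$ at the discrete solution. We therefore compare values of the objective, and we show that they agree to second order in $\mathcal E_h$. As in Falk's argument [10], the comparison control is $W=\Pi^0\bar z$.

Let $m$ and $p$ be as in (3.3). We omit the argument $s$ of the operators and write

$$\mathcal E=\mathcal E_h,\qquad \sigma(s)=\mathcal E+h^{r+2s},\qquad e=\bar Z-\bar z,$$

$$p_h=S_h(S_h\bar z-u_d),\qquad \delta=F_h(\bar z)-F(\bar z).$$

Theorem 3.2 gives $\omega(h,\bar z)\lesssim\mathcal E$, and (3.2) gives $m[\sigma]\le2\mathcal E$.

*Step 1: estimates for fixed $s$.* We have $p-p_h=DS\bar z-Du_d+S_hD\bar z$. By (2.5), (4.3), and (4.4),

$$\omega(h,p)+\|p-p_h\|\lesssim\sigma. \tag{5.3}$$

The function $W-\bar z$ is orthogonal to $\mathbb P_0(\mathscr T_h)$, so

$$F_h(W)-F_h(\bar z)=(p_h-p,W-\bar z)+(p-\Pi^0p,W-\bar z)+\tfrac12\|S_h(W-\bar z)\|^2.$$

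By (5.1), $\|W-\bar z\|\lesssim\mathcal E$. Using (5.1) again, together with (5.3), we find

$$F_h(W)\le F(\bar z)+\delta+C\mathcal E\sigma\qquad\text{on }\Xi. \tag{5.4}$$

*Step 2: lower bound for $J_h(\bar Z)$.* By convexity, $F_h(\bar Z)\ge F(\bar z)+\delta+(p_h,e)$ on $\Xi$. The subgradient inequality, the positivity of $m$, and (5.3) give

$$\mathcal R(F_h(\bar Z))\ge\mathcal R(F(\bar z))+m[\delta]+(m[p],e)-C\mathcal E\|e\|.$$

We add $\frac\mu2\|\bar Z\|^2=\frac\mu2\|\bar z\|^2+\mu(\bar z,e)+\frac\mu2\|e\|^2$ and use (3.3) to obtain

$$J_h(\bar Z)\ge J(\bar z)+m[\delta]+\frac\mu2\|e\|^2-C\mathcal E\|e\|. \tag{5.5}$$

*Step 3: upper bound for $J_h(W)$.* We claim that

$$J_h(W)\le J(\bar z)+m[\delta]+C\mathcal E^2. \tag{5.6}$$

Note that $\|W\|\le\|\bar z\|$. If $\mathcal R$ is linear, then $\mathcal R=m$, and (5.6) follows by applying $m$ to (5.4).

Otherwise (4.5) holds with the chosen $\kappa$. We expand

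$$\delta=-(D\bar z,S\bar z)+(D\bar z,u_d)+\tfrac12\|D\bar z\|^2.$$

The first and third terms are $O(\mathcal E^2)$, by the Cauchy–Schwarz inequality for $(D\cdot,\cdot)$, (4.3), and (2.5). The second is $O(\mathcal E\sigma)$ by (4.5). Hence $|\delta|\lesssim\mathcal E\sigma$ and $|m[\delta]|\lesssim\mathcal E^2$. Now (5.4) becomes

$$F_h(W)\le F(\bar z)+C\mathcal E^2+\alpha h^{2s},\qquad \alpha=C\mathcal Eh^r.$$

Monotonicity, translation equivariance, and (3.2) yield

$$\mathcal R(F_h(W))\le\mathcal R(F(\bar z))+C\mathcal E^2+\alpha\rho(h)+\alpha^2.$$

Since $h^r\rho(h)\le\mathcal E$, the last two terms are $O(\mathcal E^2)$. This proves (5.6).

*Step 4: conclusion.* We combine (5.5) and (5.6) with $J_h(\bar Z)\le J_h(W)+\vartheta$ and get

$$\frac\mu2\|e\|^2\le C\mathcal E\|e\|+C\mathcal E^2+\vartheta.$$

Young's inequality gives the bound for the control. For the state, write $S\bar z-S_h\bar Z=D\bar z-S_he$ and apply (4.3). ∎

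### 5.2. Quadrature

Let $\mathcal R_Q$ be a convex risk measure that depends only on the values at $Q$ points $s_k\in\Xi$. Let $\bar Z_Q$ minimize $\mathcal R_Q(F_h(Z))+\frac\mu2\|Z\|^2$ over $\mathbb Z_{\rm ad}$, and let $\mathrm{err}_Q$ be the left-hand side of (5.2) with $\bar Z=\bar Z_Q$. We write $\mathbb E_Q$ for a quadrature rule with positive weights of sum one.

**Corollary 5.3.** *Let the assumptions of Theorem 5.1 hold.*

(i) *If $\mathcal R=\mathbb E$ and $\mathcal R_Q=\mathbb E_Q$, then*

$$\mathrm{err}_Q\lesssim h+h^r\mathbb E_Q[h^{2s}]+|z_0|h^{1/2}+\|\mathbb E[p]-\mathbb E_Q[p]\|.$$

(ii) *Suppose in addition that $u_d$ is independent of $s$ and that $\mathbb E_Q$ is exact for polynomials of degree $2Q-1$, as is the Gauss rule of $P$. There is $C_2$, independent of $P$ and $h$, such that $\mathrm{err}_Q\lesssim\mathcal E_h$ for $Q\ge C_2|\log h|$.*

(iii) *Let $\mathcal R$ be any convex risk measure, and let $u_d$ be independent of $s$. Partition $\Xi$ into $Q$ intervals $I_k\ni s_k$ of equal length, and set $\mathcal R_Q(X)=\mathcal R(\sum_kX(s_k)\mathbf 1_{I_k})$. Then $\mathrm{err}_Q\lesssim\mathcal E_h$ for $Q\ge h^{-2}|\log h|$.*

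*Proof.* (i) Let $\bar z_Q$ solve (1.2) with $\mathbb E_Q$ in place of $\mathcal R$. Adding the two variational inequalities (3.3) gives

$$\mu\|\bar z-\bar z_Q\|^2\le(\mathbb E[p]-\mathbb E_Q[p],\bar z_Q-\bar z)-\mathbb E_Q\big[\|S(\bar z-\bar z_Q)\|^2\big].$$

Hence $\mu\|\bar z-\bar z_Q\|\le\|\mathbb E[p]-\mathbb E_Q[p]\|$. Now apply Theorem 5.1 to $\mathbb E_Q$ and use the triangle inequality.

For (ii) and (iii), Theorem 5.1 applies to $\bar Z_Q$ with

$$\vartheta=2\sup_{Z\in\mathbb Z_{\rm ad}}|\mathcal R(F_h(Z))-\mathcal R_Q(F_h(Z))|.$$

By (4.2), $F_h(Z)$ differs uniformly by $O(h^2)$ from

$$f_Z(s)=\tfrac12(\mathcal L_h^{-2s}\Pi_hZ,\Pi_hZ)-(\mathcal L_h^{-s}\Pi_hZ,u_d)+\tfrac12\|u_d\|^2.$$

Let $T=\max\{|\log\lambda_1|,|\log\lambda_+|\}\lesssim|\log h|$. Then $|f_Z^{(j)}|\lesssim(2T)^j$ on $\Xi$, uniformly in $j\ge1$ and $Z\in\mathbb Z_{\rm ad}$. In case (ii), Taylor expansion at $s=1/2$ gives

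$$\vartheta\lesssim h^2+\frac{T^{2Q}}{(2Q)!}\le h^2+\Big(\frac{\mathrm eT}{2Q}\Big)^{2Q}.$$

In case (iii), $\vartheta\lesssim h^2+T/Q$. For the stated values of $Q$, both bounds are $O(h^2)$. ∎

Part (i) corresponds to [1, Thm. 6.5], with the finite element term replaced by an explicit rate. With the solver of Lemma 4.1, the number of elliptic solves needed to evaluate the objective does not depend on $Q$.

*Remark 5.4* (the extension scheme). The scheme of [1] uses $M$ linear elements on an interval $[0,\tau]$ in the extended variable $y$. Denote its solution operator by $S_h^{\rm ext}(s)$.

(i) This scheme admits no convergence estimate that is uniform in $P$, whatever the grading. Let $s\le1/2$, and let $\psi$ be piecewise linear with nodes $\tau_k$ and $\psi(\tau)=0$. By concavity, the mean of $y^{1-2s}$ on $[\tau_k,\tau_{k+1}]$ is at least $\frac12\tau_{k+1}^{1-2s}$. Therefore

$$\int_0^\tau y^{1-2s}|\psi'|^2dy\ge\frac{\tau^{-2s}}2\sum_k|\psi(\tau_{k+1})-\psi(\tau_k)|^2\ge\frac{\tau^{-2s}}{2M}\psi(0)^2.$$

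Testing [1, eq. (6.1)] with its solution gives $\|S^{\rm ext}_h(s)\|\le2M\tau^{2s}d_s$, where $d_s=2^{1-2s}\Gamma(1-s)/\Gamma(s)\to0$ as $s\to0$. Now let $P$ be the point mass at $s$, let $\mathsf a<0<\mathsf b$, and let $u_d$ be a small multiple of $\varphi_1$. For fixed $M$ and $\tau$, the discrete control tends to $0$ as $s\to0$, whereas $\bar z\to u_d/(1+\mu)$.

(ii) On $\Xi=[\varepsilon,1-\varepsilon]$, our argument does apply to this scheme. Galerkin orthogonality gives $0\le S_h^{\rm ext}\le S$ and identifies $d_s((S-S_h^{\rm ext})v,v)$ with the squared energy error. Suppose that this error is $O(h|\log h|\,\|v\|_{1-s})$ uniformly on $\Xi$; this is the estimate from [14, 17] underlying [1, Thm. 6.2]. Then (4.3) holds with $h|\log h|$ in place of $h$, and so do (4.4) and (4.5) for $r=1$, by the Cauchy–Schwarz inequality. For $r=1$ and $\mathsf a\le0\le\mathsf b$, the proof of Theorem 5.1 then gives the order $h|\log h|$ for every convex risk measure.

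*Remark 5.5* (assumptions on the target). Corollary 6.7 of [1] is stated for $u_d(s)\in H^1(\Omega)$, but its proof uses an estimate for data in $\mathbb H^{1-s}(\Omega)$. For $s\le1/2$, this space includes a boundary condition. Suppose that $\Xi=[\varepsilon,1-\varepsilon]$, $\mathsf a\le0\le\mathsf b$, and $\sup_s\|u_d(s)\|_{1-s}<\infty$. Then our proof gives the order $h$ for the scheme (4.2) and every convex risk measure. Indeed, (2.5), (4.4), and (4.5) can be used for each $s$ with $r=1-s$. Their constants are uniform for $r\in[\varepsilon,1]$, and $h^{r+2s}\le h$.

## 6. Lower bounds and examples

Define

$$\rho_0(h):=\max_{m\in\partial\mathcal R(0)}m[h^{2s}].$$

If $\mathcal R$ is coherent, the Hahn–Banach theorem gives $\rho_0(h)=\mathcal R(h^{2s})$.

**Theorem 6.1.** *Let $\mathsf a<0<\mathsf b$, $r\in[0,1]$, $B>0$, and $C_1\ge1$. There is $h_0>0$ such that the following holds for every convex risk measure and every $h\le h_0$. If $Y\subset L^2(\Omega)$ is a subspace with $\dim Y\le C_1h^{-N}$, then some continuous target satisfying (2.2) has an optimal control with*

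$$\operatorname{dist}(\bar z,Y)\gtrsim h^r\rho_0(h).$$

*For $Y=\mathbb P_0(\mathscr T_h)$, the target can be chosen so that $\operatorname{dist}(\bar z,Y)\gtrsim h+h^r\rho_0(h)$.*

The target depends on $s$ and may depend on $h$, $Y$, and $\mathcal R$.

*Proof. Step 1: explicit optimal controls.* The weak maximum principle and the boundedness of $\mathcal L^{-1}1$ [11, Chap. 8] give

$$\|(t+\mathcal L)^{-1}\psi\|_{L^\infty}\lesssim\min\{1,t^{-1}\}\|\psi\|_{L^\infty}.$$

By (2.1), $\|S(s)\psi\|_{L^\infty}\lesssim\|\psi\|_{L^\infty}$ uniformly in $s$. Let $m\in\partial\mathcal R(0)$ attain $\rho_0(h)$. For $\psi\in\mathbb H^r(\Omega)\cap L^\infty(\Omega)$, set

$$\bar z=\mu^{-1}m[S\psi],\qquad u_d(s)=S(s)\bar z+\psi. \tag{6.1}$$

If $\|\psi\|_r+\|\psi\|_{L^\infty}$ is below a constant independent of $m$, then $\bar z\in\mathsf Z_{\rm ad}$ and (2.2) holds. The cost $F(\bar z)=\frac12\|\psi\|^2$ is constant in $s$, so $m\in\partial\mathcal R(F(\bar z))$. Also $m[p]+\mu\bar z=0$. By Proposition 3.1, $\bar z$ is optimal.

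*Step 2: an oscillating function orthogonal to $Y$.* Divide a fixed cube in $\Omega$ into $k^N$ equal cubes, where $k=\lceil(2C_1)^{1/N}/h\rceil$. In each, place a rescaled copy $\chi_i$ of a fixed nonzero function $\chi\in C_c^\infty((0,1)^N)$ with $0\le\chi\le1$. Choose an extreme point $x$ of the nonempty compact polytope

$$\Big\{x\in[-1,1]^{k^N}:\ \sum_ix_i\chi_i\perp Y\Big\}.$$

At most $\dim Y\le k^N/2$ coordinates of $x$ lie in $(-1,1)$. Otherwise a nonzero direction supported on those coordinates would preserve the linear constraints. Thus $v=\sum_ix_i\chi_i$ satisfies

$$v\perp Y,\qquad \|v\|_{L^\infty}\le1,\qquad \|v\|\asymp1,\qquad \|v\|_1\lesssim h^{-1}.$$

By Hölder's inequality, $\|v\|_r\lesssim h^{-r}$. Jensen's inequality for $\lambda\mapsto\lambda^{-s}$ gives

$$(S(s)v,v)\ge\|v\|^2\big(\|v\|_1^2/\|v\|^2\big)^{-s}\gtrsim h^{2s}.$$

Take $\psi=\alpha h^rv$ in (6.1), with a small fixed $\alpha>0$. Then

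$$\operatorname{dist}(\bar z,Y)\ge\frac{(\bar z,v)}{\|v\|}\gtrsim h^rm[h^{2s}]=h^r\rho_0(h).$$

*Step 3: piecewise constants.* The eigenfunction $\varphi_1$ is bounded [11, Chap. 8]. The choice $\psi=\alpha\varphi_1$ gives $\bar z=\alpha\mu^{-1}m[\lambda_1^{-s}]\varphi_1$, where $m[\lambda_1^{-s}]\ge\min\{1,\lambda_1^{-1}\}$.

For $K\in\mathscr T_h$, let $\chi_K$ be the product of the barycentric coordinates, normalized to have mean one on $K$ and extended by zero. Set $\xi=\sum_K\chi_K\,\Pi^0\nabla\varphi_1$. Then $\operatorname{div}\xi\perp\mathbb P_0(\mathscr T_h)$, $\|\xi\|\lesssim1$, and $\|\operatorname{div}\xi\|\lesssim h^{-1}$. As $h\to0$,

$$-(\varphi_1,\operatorname{div}\xi)=\|\Pi^0\nabla\varphi_1\|^2+(\nabla\varphi_1-\Pi^0\nabla\varphi_1,\xi)\longrightarrow\|\nabla\varphi_1\|^2>0.$$

Hence $\operatorname{dist}(\bar z,\mathbb P_0(\mathscr T_h))\gtrsim h$ for small $h$. Since $\dim\mathbb P_0(\mathscr T_h)\lesssim h^{-N}$, Step 2 also applies, and we take the target with the larger distance. ∎

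**Corollary 6.2.** *In the setting of Theorem 5.1, let $\mathsf a<0<\mathsf b$ and $\vartheta=0$, and let $\mathcal R$ be coherent. Suppose that $r>0$ or that $\mathcal R$ is linear. Then, for $h\le h_0$,*

$$\sup_{u_d\text{ satisfying }(2.2)}\|\bar z-\bar Z\|\asymp h+h^r\mathcal R(h^{2s}),$$

*with constants independent of $P$ and $\mathcal R$.*

*Proof.* Combine Theorems 5.1 and 6.1 with $\rho(h)\le\mathcal R(h^{2s})=\rho_0(h)$. ∎

*Example 6.3* (uniformly distributed exponent). Let $P$ be uniform on $(0,1)$, $\mathsf a<0<\mathsf b$, and $0\le r<1$. The worst-case error has the following exact orders, with constants that may depend on the parameters of $\mathcal R$.

| Risk measure $\mathcal R(X)$ | Order of the error |
|---|---|
| $\mathbb E[X]$ or $\mathrm{CVaR}_\beta(X)$, $0<\beta<1$ | $h^r\lvert\log h\rvert^{-1}$ |
| $\beta^{-1}\log\mathbb E[\exp(\beta X)]$, $\beta>0$ | $h^r\lvert\log h\rvert^{-1}$ |
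| $\mathbb E[X]+\theta\,\mathbb E[(X-\mathbb E[X])_+^q]^{1/q}$, $0<\theta\le1\le q<\infty$ | $h^r\lvert\log h\rvert^{-1/q}$ |
| $\operatorname{ess\,sup}X$ | $h^r$ |

To see this, note that $\mathbb E[h^{2qs}]=(1-h^{2q})/(2q|\log h|)$. For $X\ge0$, we have $\mathbb E[X]\le\mathrm{CVaR}_\beta(X)\le\mathbb E[X]/(1-\beta)$, and the third risk measure lies between $\theta\|X\|_{L^q}$ and $2\|X\|_{L^q}$. For the entropic risk, Jensen's inequality gives $\mathbb E\in\partial\mathcal R(0)$, and $\log(1+x)\le x$ gives

$$\rho(h)\le\beta^{-1}(\mathrm e^\beta-1)\,\mathrm e^{\beta\sup F(\bar z)}\,\mathbb E[h^{2s}].$$

In every case the term $h^\kappa$ is of higher order, also for $r=0$. For $r=1$, the exact order is $h$ in all four rows.

## 7. Conclusion

For the tracking problem (1.2) with $\mathsf a\le0\le\mathsf b$, the optimal control inherits the regularity of the target up to $H^1_0(\Omega)$, whatever the law of the exponent. Targets bounded in $H_0^1(\Omega)$ give first-order convergence for every convex risk measure. For rougher targets and coherent risk measures, the rate is governed by the risk of the scalar variable $h^{2s}$, and Corollary 6.2 gives conditions under which this rate is exact.

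Two questions remain open. For $r=0$ and nonlinear $\mathcal R$, we have not shown that $h^\kappa$ can be replaced by $h$. When $0\notin[\mathsf a,\mathsf b]$, we have not determined whether the additional term $h^{1/2}$ is needed in the control error.
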